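# A Short Proof of Fisher Consistency for Sequential Outcome-Weighted Multicategory Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential outcome-weighted multicategory (SOM) learning, due to Zhou, Wang and Zeng, selects one of $k$ treatments by combining $k!-1$ weighted support vector machines. Its main theoretical guarantee is Fisher consistency. The original proof uses one induction along each sequence of classifiers and another over the treatments. We give a self-contained proof that needs neither. A single identity determines the sign of every classifier, and the theorem follows by examining the last optimal treatment that the rule would discard. The argument also covers tied treatments, and it bounds the loss of value linearly by the excess hinge risks. Finally, an example shows that the convergence rate stated separately by those authors requires an additional hypothesis.

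**Keywords:** Individualized treatment rule, Fisher consistency, Hinge loss, Sequential elimination, Excess risk

## 1 Introduction

Patients with the same diagnosis often benefit from different therapies. An individualized treatment rule (ITR) chooses a therapy from a patient's features and is judged by the mean outcome it produces (Qian and Murphy, 2011). A basic requirement on a method for estimating such rules is Fisher consistency: given the whole population, the method should return an optimal rule.

For two treatments, Zhao et al. (2012) met this requirement with a weighted support vector machine (SVM). Liu et al. (2014) accommodated negative outcomes by reversing class labels, a device also used by Beygelzimer and Langford (2009). Wang (2026) gives a general theory of the binary problem. For more treatments, Huang et al. (2019) and Zhang et al. (2020) use multicategory surrogate losses, while Beygelzimer and Langford (2009) use a tournament of pairwise decisions. SOM learning (Zhou, Wang and Zeng, n.d., hereafter ZWZ; see also Zhou et al., 2018) takes a different route, in which each SVM compares one treatment with a group of others.

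The main result of ZWZ, their Theorem 1, is that SOM learning is Fisher consistent. The only proof known to us is in their Appendix A.1. It first minimizes the hinge risks step by step, separating positive from negative outcomes. It then solves a triangular system of $k-1$ inequalities by backward induction and proves the converse by sorting, which settles treatment $k$. A second induction, under successively conditioned distributions, handles the other treatments.

In this paper, we replace the hinge calculations by one identity and both inductions by one extremal choice. We keep two ideas of ZWZ: each classifier compares a mean outcome with an average, and the useful permutation lists the treatments from worst to best. Our handling of the hinge loss is the classical truncation argument (Lin, 2002; Zhang, 2004; Bartlett et al., 2006). The principle that removing below-average candidates spares the best one is familiar from the voting rule of Nanson (1882). No result from these works is assumed in the proofs.

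Section 2 describes SOM learning and the idea of the proof. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix, where A.1 contains the entire proof of Fisher consistency.

## 2 Methodology

### 2.1 Optimal rules with several treatments

Let $X$ be a patient's features, $A\in\{1,\dots,k\}$ the assigned treatment, and $R$ the outcome. The outcome may have either sign, and larger values are better. Write

$$\pi_a(x)=P(A=a\mid X=x),\qquad m_a(x)=E[R\mid X=x,A=a].$$

As is implicit in ZWZ, we assume $\pi_a(x)>0$ and $E[\,|R|\mid X=x,A=a]<\infty$. Treatment $a$ is *optimal at $x$* if $m_a(x)=\max_l m_l(x)$.

### 2.2 Main idea

For a given patient, SOM learning can be read as discarding treatments one at a time until a single one is left. A treatment is discarded either because a classifier votes against it, or because no sequence of classifiers removes all its rivals. In the population, neither can happen to a treatment that is strictly better than all the others remaining. But if the rule ended on a suboptimal treatment, the last optimal treatment to be discarded would be exactly of this kind.

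### 2.3 Method and algorithm

SOM learning runs through *stages* $s=k,k-1,\dots,1$. Stage $s$ considers every permutation $j=(j_1,\dots,j_{s-1})$ of $\{1,\dots,s-1\}$ and sets $j_s=s$. For $1\le h<s$, the *step* $v=(s,j,h)$ tests the treatment $a_v=j_h$ within the *pool* $T_v=\{j_h,\dots,j_s\}$, using a decision function $f_v$.

A permutation *succeeds* at $x$ if $f_v(x)<0$ at all of its steps. A stage succeeds if one of its permutations does, and otherwise it *fails*. Stage 1 has no steps and always succeeds. The SOM rule is

$$\mathcal D(x)=\text{the largest } s \text{ whose stage succeeds at } x .$$

Let $G_v$ be the set of points that *reach* step $v=(s,j,h)$. At such a point, all stages above $s$ fail, and the decision functions at the earlier steps of $j$ are negative.

All the weights used at step $v$ can be collected in the signed variable

$$W_v=\frac{R}{\pi_A(X)}\left\{I(A=a_v)-\frac{I(A\in T_v)}{|T_v|}\right\}.$$

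Given $n$ independent observations, the estimate $\widehat f_v$ minimizes

$$\frac1n\sum_{i=1}^n I(X_i\in G_v)\,|W_{vi}|\,\bigl[1-\operatorname{sign}(W_{vi})f(X_i)\bigr]_+ +\lambda_{nv}\|f\|^2, \tag{1}$$

where $G_v$ is computed from the functions already fitted.

This is the criterion of ZWZ. The weight $|R|/\pi_A(X)$ is multiplied by $(|T_v|-1)/|T_v|$ for the tested treatment, by $1/|T_v|$ for the rest of the pool, and by zero outside the pool. The label is reversed when $R<0$. (For negative outcomes, the displays in their Section 2.3 interchange the two denominators, making one of them zero. We follow their Appendix A.1, which divides by $\pi_A(X)$ throughout.)

## 3 Theoretical Justification

### 3.1 Fisher consistency

Define the conditional hinge risk

$$\phi_v(t,x)=E\bigl[\,|W_v|\,[1-\operatorname{sign}(W_v)t]_+\bigm| X=x\bigr].$$

With an infinite sample and no penalty, (1) becomes

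$$L_v(f)=E\bigl[I(X\in G_v)\,\phi_v(f(X),X)\bigr].$$

As in ZWZ, this is minimized conditionally on $X$. Thus *population minimizers* are functions $f_v^*$ such that $f_v^*(x)$ minimizes $\phi_v(\cdot,x)$ whenever $x\in G_v$, with $G_v$ determined by the earlier minimizers. Their values outside $G_v$ are arbitrary. Let $\mathcal D^*$ be the resulting SOM rule.

**Theorem 1.** *SOM learning is Fisher consistent. More precisely, the following hold at every $x$.*

*(a) For every choice of population minimizers, $\mathcal D^*(x)$ is optimal at $x$. In particular, if the optimal treatment is unique, then for $l=1,\dots,k$,*

$$\mathcal D^*(x)=l\iff m_l(x)=\max_{1\le a\le k}m_a(x).$$

*(b) If several treatments are optimal at $x$, each of them equals $\mathcal D^*(x)$ for some choice of population minimizers.*

**Remark 1.** The equivalence in (a) is Theorem 1 of ZWZ. Uniqueness is tacit there, since $\mathcal D^*(x)$ cannot equal two treatments. Parts (a) and (b) extend their statement to ties: the possible values of $\mathcal D^*(x)$ are exactly the optimal treatments.

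If $E[|R|/\pi_A(X)]<\infty$, one may instead minimize $L_v$ over measurable functions. Appendix A.1 exhibits a measurable pointwise minimizer, so any minimizer of $L_v$ minimizes $\phi_v(\cdot,x)$ for almost every $x\in G_v$. The theorem then holds almost everywhere.

### 3.2 Risk bounds

The same argument measures the cost of imperfect classifiers. Let

$$\mathcal R(\mathcal D)=E\left[\frac{R}{\pi_A(X)}I\{A\ne\mathcal D(X)\}\right],$$

and let $\mathcal R^*$ be its minimum over all rules.

**Theorem 2.** *Suppose $E[|R|/\pi_A(X)]<\infty$. Let the $f_v$ be any measurable functions, with associated rule $\mathcal D$ and sets $G_v$. Then*

$$\mathcal R(\mathcal D)-\mathcal R^*\le\sum_v |T_v|\,\Bigl\{L_v(f_v)-\inf_f L_v(f)\Bigr\},$$

*where each infimum is over measurable functions, with $G_v$ held fixed.*

This is an analogue for SOM learning of the tournament bound of Beygelzimer and Langford (2009). It needs no noise condition, and it applies to the fitted rule $\widehat{\mathcal D}$ for every training sample.

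**Remark 2.** ZWZ also state a convergence rate for Gaussian kernels, as their Theorem 2. We do not reprove that rate, because it is false under the hypotheses given in their manuscript. Appendix A.3 gives a two-arm trial that satisfies those hypotheses and has $E[\mathcal R(\widehat{\mathcal D})]-\mathcal R^*\to1/2$. The cause is that the prescribed bandwidth can be too small for the dimension of $X$. Fisher consistency is unaffected.

## 4 Conclusions

SOM learning is Fisher consistent because it never discards a treatment that is strictly better than all the others remaining. This observation makes it unnecessary to identify the decision regions one after another, and it applies equally when treatments are tied. Its quantitative form reduces the analysis of the fitted rule to that of the individual SVMs. To obtain a rate, one must still choose the bandwidth suitably and control the dependence of the sets $G_v$ on the training data. We have not addressed those questions.

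## Appendix

### A.1 Proof of Theorem 1

Fix $x$ and omit it from the notation.

*The sign of a classifier.* Since $E[R\,I(A=a)/\pi_A(X)\mid X=x]=m_a$, we have

$$\delta_v:=E[W_v\mid X=x]=m_{a_v}-\frac1{|T_v|}\sum_{a\in T_v}m_a .$$

For $|t|\le1$, the loss $|W_v|[1-\operatorname{sign}(W_v)t]_+$ equals $|W_v|-W_vt$. Hence

$$\phi_v(t)=\phi_v(0)-\delta_v t\qquad(|t|\le 1).$$

Truncating $t$ to $[-1,1]$ preserves its sign and cannot increase the loss. Therefore $\min\phi_v=\phi_v(0)-|\delta_v|$, attained at $t=\operatorname{sign}(\delta_v)$, and

$$\phi_v(t)-\min\phi_v\ge|\delta_v|\qquad\text{whenever }\delta_vt\le0. \tag{2}$$

In particular, if $x$ reaches $v$ and $\delta_v\neq0$, then $\delta_vf_v^*>0$.

*Part (a).* Let $s=\mathcal D^*(x)$, and let $j$ be a successful permutation of stage $s$. List all the treatments in the order

$$k,\ k-1,\ \dots,\ s+1,\ \ j_1,\ \dots,\ j_{s-1},\ \ s. \tag{3}$$

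Let $b$ be the last optimal treatment in this list. Then $b$ is strictly better than every treatment after it.

- Suppose $b=j_h$ with $h<s$. At the step $v=(s,j,h)$, which $x$ reaches, $b$ is the strictly best member of the pool. So $\delta_v>0$ and $f_v^*>0$, contradicting the success of $j$.
- Suppose $b>s$. Then $b$ is strictly better than each of $1,\dots,b-1$. In stage $b$, take a permutation that sorts these from worst to best. Each of its steps tests a worst member of a pool containing $b$, so $\delta_v<0$. All stages above $b$ fail, so these steps are reached in turn and each has $f_v^*<0$. Thus stage $b$ succeeds, contradicting $\mathcal D^*(x)=s<b$.

Hence $b=s$, and $\mathcal D^*(x)$ is optimal. This proves (a), and with it the theorem of ZWZ. ∎

*Part (b).* Let $l$ be optimal. Put $f_v^*=\operatorname{sign}(\delta_v)$ where $\delta_v\ne0$. Where $\delta_v=0$, both $-1$ and $1$ minimize $\phi_v$, and we choose $-1$ in stage $l$ and $1$ in the other stages. Every permutation of a stage above $l$ tests $l$ at some step. There $\delta_v\ge0$ and $f_v^*=1$, so all these stages fail. In stage $l$, a worst-to-best permutation has $\delta_v\le0$ at every step, so it succeeds. Thus $\mathcal D^*(x)=l$. ∎

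### A.2 Proof of Theorem 2

Fix $x$, put $s=\mathcal D(x)$, and form the list (3). Write

$$e_v=I(x\in G_v)\{\phi_v(f_v(x))-\min\phi_v\}.$$

Delete the entries of (3) from left to right until only $s$ remains. The largest remaining mean falls from $\max_a m_a$ to $m_s$.

Suppose that deleting $b$ lowers it by $g>0$. Then $m_b\ge m_a+g$ for every $a$ after $b$. We assign a step $v$ to this deletion.

- If $b=j_h$, take $v=(s,j,h)$. Then $f_v(x)<0$ and $\delta_v\ge g/|T_v|$.
- If $b>s$, then stage $b$ fails. In a worst-to-best permutation of that stage, take the first step $v$ with $f_v(x)\ge0$. It tests a worst member of a pool containing $b$, so $\delta_v\le-g/|T_v|$.

In both cases $x\in G_v$, and (2) gives $g\le|T_v|e_v$. Different deletions are assigned different steps. Summing over the deletions gives

$$\max_a m_a(x)-m_{\mathcal D(x)}(x)\le\sum_v|T_v|\,e_v(x).$$

The left side has expectation $\mathcal R(\mathcal D)-\mathcal R^*$. Since $\operatorname{sign}(\delta_v)$ is a measurable pointwise minimizer, $E[e_v(X)]=L_v(f_v)-\inf_fL_v(f)$. ∎

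### A.3 The example in Remark 2

Let $k=2$, let $X$ be uniform on $[-1,1]^{20}$ with first coordinate $U$, and let $A$ be uniform on $\{1,2\}$ and independent of $X$. Set $R=2+U$ if $A=1$, and $R=2-U$ if $A=2$.

*The hypotheses of ZWZ.* Their condition (C.1) concerns the ratios $\eta=m_1/m_2$ and $\eta=m_2/m_1$, and the distance $\Delta=|U|$ to the boundary $\{\eta=1\}$. Both ratios satisfy $2|U|/3\le|\eta-1|\le2|U|$. Hence

$$P(|\eta-1|<t)\le 3t/2,\qquad E\bigl[e^{-\Delta^2/t}|\eta-1|\bigr]\le\int_0^1 2ue^{-u^2/t}\,du\le t,$$

which is (C.1) with $q=\beta=1$. Their condition (C.2) holds because $X$ is bounded and $1\le R\le3$.

Take $\lambda_n=n^{-1/2}$. Their prescription $\sigma_n=\lambda_n^{-q/(2\beta(1+q))}$ gives $\sigma_n=n^{1/8}$. Thus $\lambda_n\to0$, $n\lambda_n\to\infty$ and $\sigma_n\to\infty$, which is (C.3). The single classifier minimizes (1) over the reproducing kernel Hilbert space of

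$$K(x,x')=\exp(-\sigma_n^2\|x-x'\|^2).$$

With $p=2$ and $\epsilon=\log n$, their Theorem 2 asserts that, with probability at least $1-1/n$,

$$\mathcal R(\widehat{\mathcal D})-\mathcal R^*\le C\bigl(2n^{-1/4}+n^{-1/2}\log n\bigr)^{1/2}. \tag{4}$$

*Spacing of the sample.* Put $r=n^{-1/9}$ and $u=n^{-1/20}\log n$. Let $\rho_1\le\rho_2$ be the two smallest distances from a new point $X$ to the training points. Volume estimates give the following bounds.

- Some two training points lie within distance $r$ with probability $O(n^2r^{20})=o(1)$.
- For a constant $c>0$ and large $n$, $P(\rho_1>u)\le\exp(-cnu^{20})=o(1)$.
- The event $\{\rho_1\le u,\ \rho_2\le\rho_1+r\}$ places one training point in a ball of radius $u$, and another in a shell of width $r$ and outer radius at most $u+r$. Its probability is $O(n^2u^{20}\cdot u^{19}r)=o(1)$.

So, with probability tending to one, the training points are more than $r$ apart and $\rho_2^2-\rho_1^2\ge r^2$. Work on this event with $n$ large, and write $\kappa=e^{-\sigma_n^2r^2}=\exp(-n^{1/36})$.

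*The fitted rule.* Here $W_i=R_i$ if $A_i=1$, and $W_i=-R_i$ if $A_i=2$. The criterion (1) is at least

$$\frac1n\sum_i\{|W_i|-W_if(X_i)\}+\lambda_n\|f\|^2 .$$

The unique minimizer of this lower bound is $f_0=(2\sqrt n)^{-1}\sum_iW_iK(X_i,\cdot)$. Since $|f_0(X_i)|\le3(1+n\kappa)/(2\sqrt n)<1$, the bound equals (1) at $f_0$. Hence $\widehat f=f_0$.

In $f_0(X)$, the terms other than that of the nearest training point have total absolute value at most $3n\kappa<1$ times that of the nearest term. Therefore $\widehat{\mathcal D}(X)$ is the treatment assigned to the nearest training point. That treatment is a fair coin independent of all the features, and a wrong choice costs $2|U|\le2$. It follows that

$$E[\mathcal R(\widehat{\mathcal D})]-\mathcal R^*\longrightarrow E|U|=\tfrac12 .$$

Since the excess risk lies in $[0,2]$, (4) would force this limit to be zero. ∎

## References

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

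Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. In *Proceedings of the 15th ACM SIGKDD Conference*, 2009. arXiv:0812.4044.

Huang, X., Goldberg, Y., and Xu, J. Multicategory individualized treatment regime using outcome weighted learning. *Biometrics*, 75:1216–1227, 2019.

Lin, Y. Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6:259–275, 2002.

Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., and Zeng, D. Robust hybrid learning for estimating personalized dynamic treatment regimens. Manuscript, 2014. arXiv:1611.02314.

Nanson, E. J. Methods of election. *Transactions and Proceedings of the Royal Society of Victoria*, 19:197–240, 1882.

Qian, M. and Murphy, S. A. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

Wang, Z. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.

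Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q., and Liu, Y. Multicategory outcome weighted margin-based learning for estimating individualized treatment rules. *Statistica Sinica*, 30:1857–1879, 2020.

Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript, n.d. All comparisons and theorem numbers above refer to this version.

Zhou, X., Wang, Y., and Zeng, D. Outcome-weighted learning for personalized medicine with multiple treatment options. In *IEEE International Conference on Data Science and Advanced Analytics*, 2018. This version was not consulted.
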